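# Finite Element Shape Optimization with Given Friction and a Slip-Weakening Coefficient Can Converge to Non-optimal Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider shape optimization for the two-dimensional Signorini problem with given friction and a solution-dependent coefficient of friction. Haslinger, Outrata and Pathó proved that limits of finite element optimal shapes are sub-optimal, and that they are optimal if the states are unique. We show that a bounded Lipschitz coefficient guarantees optimal limits for all data if and only if it is nondecreasing. For every other such coefficient we construct a problem, with a homogeneous isotropic body and smooth loads, whose discrete optimal shapes converge to a non-optimal shape. This happens on all quasi-uniform meshes of the scheme with a prescribed regularity constant. For one piecewise linear coefficient, which vanishes at large slips, every admissible shape carries exactly two states, while every sufficiently fine discrete problem has exactly one. For a related family of coefficients the optimal values converge, but arbitrarily slowly along a subsequence. In all examples the body is tall and clamped along a short segment, the load is specially chosen, and the non-penetration condition is inactive.

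**Keywords** Shape optimization · Given friction · Solution-dependent coefficient of friction · Finite elements · Pollution effect

**Mathematics Subject Classifications (2020)** 49Q10 · 74M10 · 65N30

## 1 Introduction

When the state problem has several solutions, a shape optimization problem is posed over the graph $\mathscr G$ of a multivalued control-to-state mapping. Compactness usually shows that limits of discrete states belong to $\mathscr G$. Convergence of optimal shapes also needs the converse, namely that states can be approximated by discrete ones.

This difficulty arises in the work of Haslinger, Outrata and Pathó [7] on contact problems with given friction and a coefficient $\mathscr F$ depending on the slip. They introduce the set $\overline{\mathscr G}\subset\mathscr G$ of approximable pairs and compare limits of discrete optimal pairs with this set only. They prove $\overline{\mathscr G}=\mathscr G$ when the states are unique and leave the general case undecided. One might hope that equality always holds, since the discrete shape may be adjusted in order to approximate a given state.

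Multiple equilibria under slip-dependent friction were studied in [9]. Finite element approximations on a fixed domain are analyzed in [6, 8]. The later paper [2] treats discretized shape optimization with Coulomb friction under assumptions that give uniqueness, and [12] examines which of several solutions a solver finds. We know of no earlier published example with $\overline{\mathscr G}\ne\mathscr G$.

The present paper determines, among bounded Lipschitz coefficients, when the convergence theorem of [7] can be improved to true optimality for all data. This is possible exactly for nondecreasing $\mathscr F$. We also show that $\mathscr G\setminus\overline{\mathscr G}$ can contain a state over every admissible shape, and that no rate is guaranteed when the optimal values do converge.

The examples use a tall homogeneous isotropic body with a short clamped segment and a specially chosen load. They work for all quasi-uniform meshes of the scheme with a given regularity constant. The body stays clear of the foundation. Given friction acts regardless of contact, so the failure comes from the friction law and not from the unilateral constraint.

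Two known ideas underlie the construction. The first is that discretization shifts turning points [3]; the turning point in Section 6 is of Ambrosetti–Prodi type [1]. The second is that a boundary singularity pollutes the Galerkin solution by an amount governed by the squared energy error [5, 14]. We show that the ends of a short clamp produce an error in the slip which is almost constant along the contact boundary. Its sign is the same for all shapes and all these meshes, and it can be amplified without changing the exact slip.

Section 2 recalls the problem and its discretization. Section 3 contains the linear analysis, and Section 4 reduces the state problems to equations on the contact boundary. The main results are proved in Sections 5 and 6.

We use the following notation. We put $J=(-\frac12,\frac12)$ and $\langle p\rangle=\int_Jp\,dx_1$. The norms of $L^2(J)$, $L^\infty(J)$, $W^{1,\infty}(J)$ and $H^1(\Omega)$ are $\|\cdot\|$, $\|\cdot\|_\infty$, $\|\cdot\|_{1,\infty}$ and $\|\cdot\|_{1,\Omega}$. Vector fields are printed in bold, and $\mathbf v\circ\alpha$ is the trace $x_1\mapsto\mathbf v(x_1,\alpha(x_1))$. Finally, $j_\alpha=\sqrt{1+(\alpha')^2}$, and $\operatorname{Sgn}$ is the subdifferential of $|\cdot|$.

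## 2 Shape Optimization Problem and Its Discretization

Fix $C_0,C_1,C_2>0$ and $\alpha_0\in(0,C_0)$, and let

$$Q_{ad}=\{\alpha\in C^{0,1}(\overline J)\mid 0\le\alpha\le C_0,\ |\alpha'|\le C_1,\ \langle\alpha\rangle=\alpha_0\},$$

$$U_{ad}=\{\alpha\in Q_{ad}\cap C^{1,1}(\overline J)\mid |\alpha''|\le C_2\}.$$

The body occupies $\Omega(\alpha)=\{x\mid x_1\in J,\ \alpha(x_1)<x_2<\gamma\}$. Its boundary consists of the graph $\Gamma_c$ of $\alpha$, a clamped part $\Gamma_u$ and the remainder $\Gamma_P$. Put

$$\mathbf V(\alpha)=\{\mathbf v\in\mathbf H^1(\Omega(\alpha))\mid\mathbf v=\mathbf 0\text{ on }\Gamma_u\},\qquad \mathbf K(\alpha)=\{\mathbf v\in\mathbf V(\alpha)\mid v_2\circ\alpha\ge-\alpha\}.$$

The strain, stress and boundary traction are denoted by $\varepsilon$, $\tau$ and $\mathbf T$. We set

$$a(\mathbf u,\mathbf v)=\int_{\Omega(\alpha)}\tau(\mathbf u):\varepsilon(\mathbf v)\,dx,\qquad L(\mathbf v)=\int_{\Omega(\alpha)}\mathbf F\cdot\mathbf v\,dx+\int_{\Gamma_P}\mathbf P\cdot\mathbf v\,ds,$$

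and $\|\mathbf v\|_a^2=a(\mathbf v,\mathbf v)$. Given a slip bound $g\ge0$ and a bounded Lipschitz function $\mathscr F:\mathbb R_+\to\mathbb R_+$, a *state* is a field $\mathbf u\in\mathbf K(\alpha)$ such that

$$a(\mathbf u,\mathbf v-\mathbf u)+\int_{\Gamma_c}\mathscr F(|u_1|)\,g\,(|v_1|-|u_1|)\,ds\ge L(\mathbf v-\mathbf u)\quad\forall\mathbf v\in\mathbf K(\alpha).\tag{$\mathscr P(\alpha)$}$$

Let $\mathscr G$ be the set of all such pairs $(\alpha,\mathbf u)$ with $\alpha\in U_{ad}$. Problem $(\mathbb P)$ is to minimize a cost functional $I$ over $\mathscr G$. All cost functionals are assumed continuous with respect to $W^{1,\infty}$ convergence of shapes together with weak $\mathbf H^1$ convergence of displacements, extended to $J\times(0,\gamma)$ as in [7].

For the discretization, divide $J$ by equidistant points $a_i$ with step $h$. The set $U^h_{ad}$ consists of the functions $\alpha_h\in Q_{ad}$ which are piecewise linear on this partition and satisfy

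$$|\alpha_h(a_{i+1})-2\alpha_h(a_i)+\alpha_h(a_{i-1})|\le C_2h^2.$$

Each $\Omega(\alpha_h)$ is triangulated as in [7]. The nodes lie on the lines $x_1=a_i$ and include the points $(a_i,\alpha_h(a_i))$ and the endpoints of $\Gamma_u$. Only steps $h$ compatible with $\Gamma_u$ are considered. For fixed $h$ the triangulations are topologically equivalent and depend continuously on $\alpha_h$.

**Definition 1** Such a family of meshes is *$\theta_0$-regular* if all angles are at least $\theta_0$ and all triangles have diameter at most $h/\theta_0$.

Let $\mathbf V_h\subset\mathbf V(\alpha_h)$ be the space of continuous piecewise linear fields. Problem $(\mathscr P_h(\alpha_h))$ is obtained from $(\mathscr P(\alpha_h))$ by replacing $\mathbf K(\alpha_h)$ with $\mathbf K(\alpha_h)\cap\mathbf V_h$ and the coefficient with $\mathscr F(r_h|u_{h1}\circ\alpha_h|)$. Here $r_h$ is piecewise linear interpolation at the points $a_i$. The discrete pairs form the set $\mathscr G_h$, and $(\mathbb P_h)$ is the minimization of $I$ over $\mathscr G_h$.

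Convergence of pairs means uniform convergence of shapes and weak convergence of the extended displacements. The set $\overline{\mathscr G}$ consists of those pairs in $\mathscr G$ which, for every sequence $h\to0$, are limits of elements of $\mathscr G_h$ along a subsequence. The following facts are known.

**Theorem 1** ([7, Sections 2–4], [8])

1. *The continuous and discrete state problems, as well as $(\mathbb P)$ and $(\mathbb P_h)$, have solutions.*
2. *Every $\alpha\in U_{ad}$ is a uniform limit of functions $\alpha_h\in U^h_{ad}$.*
3. *Every sequence of discrete optimal pairs with $h\to0$ has a subsequence converging to some $(\alpha^*,\mathbf u^*)\in\mathscr G$ with $I(\alpha^*,\mathbf u^*)\le\inf_{\overline{\mathscr G}}I$.*
4. *If $(\mathscr P(\alpha))$ is uniquely solvable for all $\alpha\in U_{ad}$, then $\overline{\mathscr G}=\mathscr G$.*

We also need to return from discrete shapes to admissible ones.

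**Lemma 1** *For small $h$ and every $\alpha_h\in U^h_{ad}$ there is $\check\alpha\in U_{ad}$ with $\|\alpha_h-\check\alpha\|_{1,\infty}\le Ch$, where $C$ depends only on $U_{ad}$.*

*Proof* Extend $\alpha_h$ affinely beyond $J$ and average it over the window $(x_1-h/2,x_1+h/2)$. Then add a constant to restore the mean $\alpha_0$. The resulting function $\alpha_1$ satisfies $|\alpha_1'|\le C_1$, $|\alpha_1''|\le C_2$ and $\|\alpha_1-\alpha_h\|_{1,\infty}=O(h)$. Since $0<\alpha_0<C_0$, we may take $\check\alpha=\alpha_0+(1-C'h)(\alpha_1-\alpha_0)$ with a large constant $C'$. □

## 3 A Body Clamped Along a Short Segment

From now on $U_{ad}$ and $\theta_0>0$ are fixed, and

$$\tau(\mathbf v)=\lambda(\operatorname{div}\mathbf v)\mathbb I+2\mu\,\varepsilon(\mathbf v)$$

with arbitrary fixed constants $\lambda\ge0$, $\mu>0$. We take $\gamma\ge C_0+1$ and

$$\Gamma_u=(-\delta,\delta)\times\{\gamma\},\qquad \delta\in(0,\tfrac1{32})\text{ rational}.$$

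Let $x^0=(0,\gamma)$, and let $\Sigma$ be the union of $\Gamma_c$ and the two vertical sides. In this section the positive constants $c,C$ may depend on $\gamma$, but not on $\delta$, $h$, the shape $\alpha\in Q_{ad}$ or the $\theta_0$-regular mesh.

### 3.1 The Soft Mode

A short clamp offers little resistance to the rotation $\mathbf r(x)=(\gamma-x_2,\,x_1)$. To describe this we use the classical solution for a punch bonded to a half-plane [11]. Identify $\mathbb R^2$ with $\mathbb C$ and put

$$\varkappa=\frac{\lambda+3\mu}{\lambda+\mu},\qquad\beta=\frac{\log\varkappa}{2\pi},\qquad\varphi(\zeta)=i(\zeta+1)^{\frac12+i\beta}(\zeta-1)^{\frac12-i\beta},$$

with principal branches. The function $\varphi$ is holomorphic off $[-1,1]$. Its upper and lower limits on $(-1,1)$ satisfy $\varphi^+=-\varkappa\varphi^-$. For $\operatorname{Im}\zeta<0$ let

$$W(\zeta)=\frac{\varkappa\varphi(\zeta)+\varphi(\bar\zeta)-(\zeta-\bar\zeta)\overline{\varphi'(\zeta)}}{\varkappa+1}.$$

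By the Kolosov–Muskhelishvili formulas, $W$ solves the homogeneous Lamé system, and its traction along a curve is proportional to the tangential derivative of $\varphi(\zeta)-\varphi(\bar\zeta)+(\zeta-\bar\zeta)\overline{\varphi'(\zeta)}$. Thus $W=0$ on $(-1,1)$. On the rest of the real axis $W=\varphi$ and the traction vanishes.

Near $\pm1$ we have $\nabla W=O(|\zeta\mp1|^{-1/2})$. At infinity $W=i\zeta-2\beta+O(|\zeta|^{-1})$, and the gradient of the remainder is $O(|\zeta|^{-2})$. In particular, the integral $e_0$ of $\tau(W):\varepsilon(W)$ over the half-plane is finite and positive.

The field $\mathbf z(x)=\delta W((x-x^0)/\delta)$ therefore belongs to $\mathbf V(\alpha)$ and satisfies

$$\sup|\mathbf z-\mathbf r|+\|\mathbf z-\mathbf r\|_{1,\Omega}\le C\delta,\qquad\sup_\Sigma|\mathbf T(\mathbf z)|\le C\delta^2,\qquad\big|\|\mathbf z\|_a^2-e_0\delta^2\big|\le C\delta^4.\tag{1}$$

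**Lemma 2** *Let $\delta$ be small and $\mathbf v\in\mathbf V(\alpha)$. Then $\|\mathbf v\|_{1,\Omega}\le C\delta^{-5/4}\|\mathbf v\|_a$. If $a(\mathbf v,\mathbf z)=0$, then $\|\mathbf v\|_{1,\Omega}\le C\delta^{-1/4}\|\mathbf v\|_a$.*

*Proof* The domains $\Omega(\alpha)$ are uniformly Lipschitz. Korn's inequality gives $\mathbf v=\mathbf b+q\mathbf r+\mathbf v^0$ with $\mathbf b\in\mathbb R^2$, $q\in\mathbb R$ and $\|\mathbf v^0\|_{1,\Omega}\le C\|\mathbf v\|_a$. As $\mathbf v$ vanishes on $\Gamma_u$, the trace theorem yields

$$c\,\delta^{1/4}(|\mathbf b|+\delta|q|)\le\|\mathbf b+q\mathbf r\|_{L^4(\Gamma_u)}\le C\|\mathbf v\|_a.$$

This proves the first claim. By (1), it also shows that $\mathbf v'=\mathbf v-q\mathbf z$ satisfies $\|\mathbf v'\|_{1,\Omega}\le C\delta^{-1/4}\|\mathbf v\|_a$. If $a(\mathbf v,\mathbf z)=0$, then

$$q\|\mathbf z\|_a^2=-a(\mathbf z,\mathbf v')=-\int_\Sigma\mathbf T(\mathbf z)\cdot\mathbf v'\,ds.$$

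Hence $|q|\le C\|\mathbf v'\|_{1,\Omega}$ by (1), and the second claim follows. □

### 3.2 The Finite Element Error

We use two known regularity results for $\mathbf H^1$ solutions $\mathbf v$ of the homogeneous Lamé system.

**(R1)** Let $\mathbf v$ be defined in the lower half-disc of radius 4. Suppose that it vanishes on $(-1,1)$ and is traction-free on the rest of the diameter. Then
$$|\nabla\mathbf v(\zeta)|\le C|\zeta\mp1|^{-1/2}\|\nabla\mathbf v\|_{L^2}\quad\text{for }|\zeta\mp1|\le1.$$
This is the standard corner estimate [10], the leading exponents being $\frac12\pm i\beta$ [15].

**(R2)** Let $D\subset\mathbb R^3$ be a bounded Lipschitz domain with connected boundary, and let $\mathbf T(\mathbf v)\in\mathbf L^2(\partial D)$. Then the nontangential maximal function of $\nabla\mathbf v$ has $L^2(\partial D)$ norm at most $C(\|\mathbf T(\mathbf v)\|_{L^2(\partial D)}+\|\mathbf v\|_{1,D})$. The constant depends on $D$ only through its size and Lipschitz character [4].

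For a simply connected plane Lipschitz domain $D$, apply (R2) to the plane strain field in $D\times(0,1)$. Its traction on the two ends has magnitude $\lambda|\operatorname{div}\mathbf v|$. We obtain

$$\|\mathbf v\|_{H^1(\partial D)}^2+\sup_{r>0}\frac1r\int_{\operatorname{dist}(x,\partial D)<r}|\nabla\mathbf v|^2\,dx\le C\big(\|\mathbf T(\mathbf v)\|_{L^2(\partial D)}+\|\mathbf v\|_{1,D}\big)^2.\tag{2}$$

Let $R_h$ be the $a$-orthogonal projection of $\mathbf V(\alpha_h)$ onto $\mathbf V_h$, and let $E_h\mathbf v=\mathbf v-R_h\mathbf v$.

**Lemma 3** *Let $\mathbf v\in\mathbf V(\alpha)$ solve the homogeneous Lamé system and be traction-free on the top side outside $\Gamma_u$. Put $M=\|\mathbf v\|_{1,\Omega}+\|\mathbf T(\mathbf v)\|_{L^2(\Sigma)}$. Then $\|\mathbf v\circ\alpha\|_{H^1(J)}\le CM$. If $\alpha\in U_{ad}^h$, then also*
$$\|E_h\mathbf v\|_a\le C(h/\delta)^{1/2}M.$$

*Proof* Local regularity gives $|\nabla\mathbf v|\le CM$ on the half-circle $|x-x^0|=\frac14$. So (2) applies in $D=\Omega(\alpha)\cap\{|x-x^0|>\frac14\}$, which proves the first claim.

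Let $\varrho(x)$ be the distance from $x$ to the union of $\Sigma$ and the two endpoints of $\Gamma_u$. By (2) and the rescaled estimate (R1),

$$\int_{\varrho<r}|\nabla\mathbf v|^2\,dx\le C\frac r\delta M^2$$

for $r\le\delta$. For $r>\delta$ this is trivial. A disc on which $\varrho>0$ meets the boundary at most in a flat piece carrying a single homogeneous boundary condition. The local $H^2$ estimates thus give

$$\int_{r<\varrho<2r}|\nabla^2\mathbf v|^2\,dx\le\frac C{r^2}\int_{\varrho<4r}|\nabla\mathbf v|^2\,dx\le\frac{CM^2}{r\delta}.$$

Use the Scott–Zhang interpolant [13] and sum over dyadic $r\ge h$. This yields

$$\|E_h\mathbf v\|_a^2\le C\int_{\varrho<Ch}|\nabla\mathbf v|^2\,dx+Ch^2\int_{\varrho>h}|\nabla^2\mathbf v|^2\,dx\le C\frac h\delta M^2.\qquad\square$$

Fix a smooth function $\chi$ equal to 1 for $|x-x^0|\le\frac14$ and to 0 for $|x-x^0|\ge\frac13$. The field $\mathbf w=\chi\mathbf z$ has the singularities of $\mathbf z$ and vanishes near every $\Gamma_c$.

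**Lemma 4** *If $h/\delta$ is small, then $\|E_h\mathbf w\|_a\ge c(\delta h)^{1/2}$.*

*Proof* On the segment $\{(\delta+\xi,\gamma)\mid0<\xi<h\}$ we have
$$\mathbf w=i(2\delta+\xi)^{\frac12+i\beta}\xi^{\frac12-i\beta}.$$
The function $\xi^{\frac12-i\beta}$ is not affine. By scaling, the $L^2(0,h)$ distance of $\mathbf w$ from the affine functions is at least $c\,\delta^{1/2}h$ when $h/\delta$ is small.

Both $R_h\mathbf w$ and all rigid motions are affine on this segment. Korn's inequality and the trace theorem, in the half-disc of radius $h$ about $(\delta,\gamma)$, therefore bound the same distance by $Ch^{1/2}\|E_h\mathbf w\|_a$. □

For $\mathbf p\in\mathbf L^2(J)$ define $\mathbf Z_{\mathbf p}\in\mathbf V(\alpha)$ by

$$a(\mathbf Z_{\mathbf p},\mathbf v)=\int_J\mathbf p\cdot(\mathbf v\circ\alpha)\,dx_1\quad\forall\mathbf v\in\mathbf V(\alpha).$$

For scalar $p$ we write $\mathbf Z_p=\mathbf Z_{(p,0)}$. The normalized tangential compliance is

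$$G_\alpha p=k^{-1}(\mathbf Z_p)_1\circ\alpha,\qquad k=\frac{\gamma^2}{e_0\delta^2}.$$

The next proposition collects what is needed later. Its last part determines the sign of the error.

**Proposition 1** *For every $\eta\in(0,1)$ there are $\gamma$, $\delta$, $K\ge1$ and $h_0>0$ such that $k\ge1$ and the following holds. For all $\alpha,\check\alpha\in Q_{ad}$,*

(i) $\|G_\alpha p-\langle p\rangle\|_\infty\le\eta\|p\|$;

(ii) $\|\mathbf Z_{\mathbf p}\circ\alpha\|_{H^1(J)}\le K\|\mathbf p\|$ *and* $\|G_\alpha p-G_{\check\alpha}p\|\le K\|\alpha-\check\alpha\|_{1,\infty}\|p\|$.

*For all $h\le h_0$, $\alpha_h\in U^h_{ad}$ and $\theta_0$-regular meshes,*

(iii) $\|E_h\mathbf Z_{\mathbf p}\|_a\le Kh^{1/2}\|\mathbf p\|$, *and* $\|(E_h\mathbf v)\circ\alpha_h\|\le Kh^{1/2}\|E_h\mathbf v\|_a$ *for every* $\mathbf v\in\mathbf V(\alpha_h)$;

(iv) *the number $d_h=(k/\gamma)\|E_h\mathbf w\|_a^2$ satisfies*
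$$h/K\le d_h\le Kh,\qquad\|(E_h\mathbf w)_1\circ\alpha_h-d_h\|\le\eta\,d_h.$$

*Proof* Fix $\gamma\ge\max\{C_0+1,\,6C_0/\eta\}$. Constants denoted by $K$ may depend on $\delta$. Decompose

$$\mathbf Z_p=q_p\mathbf z+\mathbf Z',\qquad q_p=\frac{\langle p\,(z_1\circ\alpha)\rangle}{\|\mathbf z\|_a^2},\qquad a(\mathbf Z',\mathbf z)=0.$$

By (1),

$$\Big\|\frac{z_1\circ\alpha}\gamma-1\Big\|_\infty\le\frac\eta6+C\delta,\qquad\Big|\frac\gamma kq_p-\langle p\rangle\Big|\le\Big(\frac\eta6+C\delta\Big)\|p\|.\tag{3}$$

Since $\|\mathbf Z'\|_a^2=\langle p\,(Z_1'\circ\alpha)\rangle$, Lemma 2 gives $\|\mathbf Z'\|_{1,\Omega}\le C\delta^{-1/2}\|p\|$. Also $|q_p|\le C\delta^{-2}\|p\|$, so (1) gives $\|\mathbf T(\mathbf Z')\|_{L^2(\Sigma)}\le C\|p\|$. Lemma 3 now yields

$$\|\mathbf Z'\circ\alpha\|_\infty\le C\delta^{-1/2}\|p\|,\qquad\|E_h\mathbf Z'\|_a\le C\delta^{-1}h^{1/2}\|p\|.\tag{4}$$

For small $\delta$, (i) follows from (3), (4) and $k^{-1}\le C\delta^2$.

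The first estimates in (ii) and (iii) follow from Lemmas 2 and 3. For the second estimate in (ii), map $\Omega(\alpha)$ onto $\Omega(\check\alpha)$ affinely along vertical lines. This preserves $\Gamma_u$ and the load functional. It changes the bilinear form by $O(\|\alpha-\check\alpha\|_{1,\infty})$, and the forms are uniformly coercive by Lemma 2. The second estimate in (iii) follows from the first and the identity

$$\int_J\mathbf p\cdot\big((E_h\mathbf v)\circ\alpha_h\big)\,dx_1=a(E_h\mathbf Z_{\mathbf p},E_h\mathbf v).\tag{5}$$

It remains to prove (iv). The field $\mathbf z-\mathbf w$ is smooth, so $\|E_h(\mathbf z-\mathbf w)\|_a\le Kh$. Lemma 3 applied to $\mathbf z$ and Lemma 4 then give the bounds for $d_h$. Next take $\mathbf v=\mathbf w$ in (5) and insert
$$E_h\mathbf Z_p=q_pE_h\mathbf w+q_pE_h(\mathbf z-\mathbf w)+E_h\mathbf Z'.$$
After division by $d_h$, the estimates (3), (4) and Lemma 4 give

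$$\Big|\frac{\langle p\,((E_h\mathbf w)_1\circ\alpha_h)\rangle}{d_h}-\langle p\rangle\Big|\le\Big(\frac\eta6+C\delta+\frac{Kh+C\delta h^{1/2}}{c(\delta h)^{1/2}}\Big)\|p\|.$$

The bracket is at most $\eta$ if first $\delta$ and then $h_0$ are chosen small. Taking the supremum over $\|p\|\le1$ completes the proof. □

## 4 Reduction to the Contact Boundary

We now specify the data. Given $\mathscr F$ and a parameter $m>0$, let $B\ge1$ satisfy

$$B\ge m\sqrt{1+C_1^2}\,\max\{\sup\mathscr F,\ \operatorname{Lip}\mathscr F\}.\tag{6}$$

Choose $\eta\in(0,1)$ and take the geometry from Proposition 1. For parameters $A\ge1$, $\ell\in\mathbb R$ and $H>0$ put

$$\mathbf u^\circ=A\mathbf w+(1-\chi)(\ell,H),\qquad\mathbf F=-\operatorname{div}\tau(\mathbf u^\circ),\qquad\mathbf P=\mathbf T(\mathbf u^\circ)|_{\Gamma_P},\qquad g\equiv\frac mk.\tag{7}$$

The loads are smooth, independent of $\alpha$, and supported in $\frac14\le|x-x^0|\le\frac13$. Green's formula gives $L(\mathbf v)=a(\mathbf u^\circ,\mathbf v)$ on $\mathbf V(\alpha)$. Thus $\ell$ is the slip in the absence of friction. The parameter $A$ will affect the discrete slip but not the exact one.

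**Lemma 5** *There is $H$, independent of $A$ and $\ell$, with the following properties.*

(a) *A field $\mathbf u$ with slip $y=u_1\circ\alpha$ solves $(\mathscr P(\alpha))$ if and only if $\mathbf u=\mathbf u^\circ-k^{-1}\mathbf Z_t$ for some $t\in mj_\alpha\mathscr F(|y|)\operatorname{Sgn}y$. The slip of $\mathbf u^\circ-k^{-1}\mathbf Z_t$ is*
$$y=\ell-G_\alpha t.\tag{8}$$

(b) *For small $h$, a field $\mathbf u_h$ with slip $y$ solves $(\mathscr P_h(\alpha_h))$ if and only if $\mathbf u_h=R_h(\mathbf u^\circ-k^{-1}\mathbf Z_t)$ for some $t\in mj_{\alpha_h}\mathscr F(r_h|y|)\operatorname{Sgn}y$. The slip of $R_h(\mathbf u^\circ-k^{-1}\mathbf Z_t)$ is*
$$y=\ell-Ad_h-G_{\alpha_h}t+\rho(t).\tag{9}$$
*Here $\rho$ is affine, $\|\rho(0)\|\le2\eta Ad_h$, and the linear part of $\rho$ has norm at most $K^2h$ in $L^2(J)$. Moreover, $\|\rho(t)\|_\infty=O(h^{1/2})$ for $\|t\|_\infty\le B$.*

*The number $H$, the threshold for $h$ and the $O$-constant are uniform over shapes, $\theta_0$-regular meshes and coefficients satisfying (6).*

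*Proof* Let $\|t\|_\infty\le B$ and $\mathbf v=\mathbf u^\circ-k^{-1}\mathbf Z_t$. By Proposition 1(ii), $\mathbf v\circ\alpha$ is bounded in $H^1(J)$, and $v_2\circ\alpha\ge1$ if $H$ is large. Formula (8) is immediate.

Formula (9) holds with $\rho(t)=Ad_h-(E_h\mathbf v)_1\circ\alpha_h$, where
$$E_h\mathbf v=AE_h\mathbf w+E_h\big((1-\chi)(\ell,H)\big)-k^{-1}E_h\mathbf Z_t.$$
The middle term has energy norm $O(h)$. By (iii), its trace is $O(h^{3/2})=o(d_h)$ in $L^2(J)$. The $L^2$ bounds for $\rho$ now follow from (iii) and (iv).

Likewise $\|(E_h\mathbf v)\circ\alpha_h\|=O(h)$. Compare $(R_h\mathbf v)\circ\alpha_h$ with $r_h(\mathbf v\circ\alpha_h)$, using the inverse inequality and the $H^1(J)$ bound. This gives $\|(E_h\mathbf v)\circ\alpha_h\|_\infty=O(h^{1/2})$ and hence the uniform bound for $\rho$. It also shows that $R_h\mathbf v$, like $\mathbf v$, satisfies the non-penetration condition.

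Now freeze the coefficient of friction at its values for a given field. The resulting strictly convex problem over all of $\mathbf V(\alpha)$, or $\mathbf V_h$, has a unique solution. By the subdifferential rule for the friction integral, this solution is characterized as $\mathbf v$, or $R_h\mathbf v$, with $t$ satisfying the stated inclusion for the frozen coefficient. In particular $\|t\|_\infty\le B$, so the solution satisfies the non-penetration condition. It is therefore also the unique solution of the constrained frozen problem. Both equivalences follow. □

## 5 Convergence to Non-optimal Shapes

The first main result concerns coefficients for which there are numbers $0<s_0<s_1$ with

$$\min_{[s_0,s_1]}\mathscr F>\inf_{(s_1,\infty)}\mathscr F.\tag{10}$$

By continuity, such numbers exist whenever $\mathscr F$ is not nondecreasing. If $\mathscr F$ is strictly decreasing, for instance $\mathscr F(s)=0.2+0.1e^{-s}$, then every pair $0<s_0<s_1$ qualifies.

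**Theorem 2** *Let $\mathscr F\ge0$ be bounded and Lipschitz and satisfy (10). There are $\gamma$, $\delta$ and data of the form (7) such that the following holds for every $\theta_0$-regular family of meshes.*

(a) *Some $(\alpha^*,\mathbf u^*)\in\mathscr G$ has mean slip $\langle u_1^*\circ\alpha^*\rangle>s_1$.*

(b) *For all small $h$, every $(\alpha_h,\mathbf u_h)\in\mathscr G_h$ has mean slip less than $s_0$.*

(c) *For every $\hat\alpha\in U_{ad}$ there is a smooth cost functional, independent of the meshes, for which $\alpha^*$ is the only optimal shape while the discrete optimal shapes converge uniformly to $\hat\alpha$.*

*In particular $\overline{\mathscr G}\ne\mathscr G$. For the linear cost $I=-\langle u_1\circ\alpha\rangle$ we have $\min(\mathbb P_h)-\min(\mathbb P)>s_1-s_0$ for all small $h$.*

*Proof* Take $s_2>s_1$ with $\mathscr F(s_2)<\min_{[s_0,s_1]}\mathscr F$, and choose $m$ so that

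$$m\Big(\min_{[s_0,s_1]}\mathscr F-\mathscr F(s_2)\Big)\ge s_2+3.\tag{11}$$

Fix $B$ by (6), put $\eta=\min\{1,s_0\}/(20B^2)$, and take the geometry and $H$ from Proposition 1 and Lemma 5. It remains to choose $\ell$ and $A$.

*Choice of $\ell$.* Put $G^0_\alpha t=G_\alpha t-\langle G_\alpha t\rangle$, so that $\|G_\alpha^0t\|_\infty\le2\eta\|t\|$. For $\alpha\in U_{ad}$ and $s\ge s_0$ the mapping

$$t\mapsto mj_\alpha\mathscr F(|s-G^0_\alpha t|)$$

is a contraction of $L^2(J)$ with constant $2\eta B\le\frac1{10}$. Its fixed point $t(\alpha,s)$ is bounded by $B$, and hence $s-G^0_\alpha t(\alpha,s)>0$. By Proposition 1(ii), the fixed point depends continuously on $(\alpha,s)\in C^1(\overline J)\times\mathbb R$. Define

$$\Lambda(\alpha,s)=s+\langle G_\alpha t(\alpha,s)\rangle.$$

By Lemma 5(a), the shape $\alpha$ carries a state with mean slip $s$ whenever $\Lambda(\alpha,s)=\ell$. Furthermore,

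$$|\Lambda(\alpha,s)-s-m\langle j_\alpha\rangle\mathscr F(s)|\le\eta B+2\eta B^2\le1.\tag{12}$$

Thus $\Lambda\ge s-1$. Since $U_{ad}$ is compact in $C^1(\overline J)$, the minimum

$$\ell:=\min\{\Lambda(\alpha,s)\mid\alpha\in U_{ad},\ s\ge s_0\}\tag{13}$$

is attained at some $(\alpha^*,s^*)$. From (11), (12) and $\langle j_\alpha\rangle\ge1$ we get $\Lambda(\alpha,s_2)<\Lambda(\alpha,s)$ for $s\in[s_0,s_1]$. Hence $s^*>s_1$. This proves (a) for every $A$.

*Choice of $A$.* Below, $K_1$ and $K_2$ do not depend on $A$. Suppose that a discrete state has mean slip $s=\langle y\rangle\ge s_0$. By (9),
$$y=s-G^0_{\alpha_h}t+\rho(t)-\langle\rho(t)\rangle.$$
For small $h$ this is positive on $\overline J$. Then $r_h|y|=y$ and $t=mj_{\alpha_h}\mathscr F(y)$.

Take $\check\alpha\in U_{ad}$ from Lemma 1. By Proposition 1(ii) and (9),

$$y=\ell-Ad_h-G_{\check\alpha}t+\rho',\qquad\|\rho'\|\le2\eta Ad_h+K_1h.\tag{14}$$

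In particular $y=s-G^0_{\check\alpha}t+\rho'-\langle\rho'\rangle$. Compare $t$ with $\check t=t(\check\alpha,s)$, using $|j_{\alpha_h}-j_{\check\alpha}|\le Ch$. After enlarging $K_1$ we find

$$\|t-\check t\|\le K_1h+B\big(2\eta\|t-\check t\|+\|\rho'\|\big).$$

Hence $\|t-\check t\|\le2K_1h+2B\|\rho'\|$. Taking means in (14), we obtain

$$\begin{aligned}\Lambda(\check\alpha,s)&=\ell-Ad_h+\langle\rho'\rangle+\langle G_{\check\alpha}(\check t-t)\rangle\\&\le\ell-Ad_h+5B\|\rho'\|+4K_1h\\&\le\ell-\tfrac12Ad_h+K_2h.\end{aligned}$$

Choose $A=2K(K_2+1)$. Since $d_h\ge h/K$, it follows that

$$\Lambda(\check\alpha,s)\le\ell-h.\tag{15}$$

This contradicts (13) and proves (b).

*The cost functional.* Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,s_0]$ and to 1 on $[s_1,\infty)$. With $s=\langle u_1\circ\alpha\rangle$, put

$$I(\alpha,\mathbf u)=\vartheta(s)\|\alpha-\alpha^*\|^2+(1-\vartheta(s))\big(1+\|\alpha-\hat\alpha\|^2\big).$$

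By (a), $\min(\mathbb P)=0$, and $I=0$ forces $\alpha=\alpha^*$. By (b), $I=1+\|\alpha_h-\hat\alpha\|^2$ on $\mathscr G_h$. Parts 1 and 2 of Theorem 1 show that the discrete optimal shapes tend to $\hat\alpha$ in $L^2(J)$. They are equi-Lipschitz, so the convergence is uniform. □

**Corollary 1** *For a bounded Lipschitz coefficient $\mathscr F\ge0$ the following statements are equivalent.*

1. *$\mathscr F$ is nondecreasing.*
2. *$\overline{\mathscr G}=\mathscr G$ for all data and meshes admitted in [7].*
3. *For all such data and meshes and all continuous cost functionals, every cluster point of discrete optimal shapes as $h\to0$ is an optimal shape.*

*Proof* Two states $\mathbf u,\bar{\mathbf u}$ on the same shape satisfy

$$\|\mathbf u-\bar{\mathbf u}\|_a^2\le-\int_{\Gamma_c}g\big(\mathscr F(|u_1|)-\mathscr F(|\bar u_1|)\big)\big(|u_1|-|\bar u_1|\big)\,ds.$$

So they coincide if $\mathscr F$ is nondecreasing. Theorem 1 then gives $1\Rightarrow2\Rightarrow3$. If statement 1 fails, Theorem 2(c) with $\hat\alpha\ne\alpha^*$ shows that statement 3 fails. □

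*Remark 1* The load level (13) is critical. Suppose that it is raised by $\sigma\in(0,1]$. A state with mean slip above $s_1$ persists, because $\Lambda(\alpha^*,s)\to\infty$ as $s\to\infty$. The proof of (15) is unchanged, so all discrete states still have mean slip below $s_0$ as long as $h$ is small and $h>\sigma$.

## 6 Loss of a State over Every Admissible Shape

In Theorem 2 the missing state might exist over a single shape only. We now show that it can exist over all of them. Consider the coefficients

$$\mathscr F_{\mathcal N}(s)=\min\{1,\ 4\operatorname{dist}(s,\mathcal N)\},\qquad[1,\infty)\subset\mathcal N\subset[\tfrac34,\infty),\quad\mathcal N\text{ closed}.$$

Each of them equals 1 on $[0,\frac12]$. Throughout this section we use the data (7) with

$$m=4,\qquad B=16\sqrt{1+C_1^2},\qquad\eta=\frac1{8B^2},\qquad\ell=A=1.$$

These data do not depend on $\mathcal N$. Let $\mathbf u^T(\alpha)$ and $\mathbf u^T_h(\alpha_h)$ denote the unique solutions for the constant coefficient $\mathscr F\equiv1$.

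**Theorem 3** *Take the above data and $\mathscr F(s)=\min\{1,\,4(1-s)^+\}$. For every $\theta_0$-regular family of meshes the following holds.*

(a) *For every $\alpha\in U_{ad}$, problem $(\mathscr P(\alpha))$ has exactly two solutions. They are $\mathbf u^T(\alpha)$, whose slip is at most $\frac38$ in absolute value, and $\mathbf u^\circ$, whose slip equals 1.*

(b) *For all small $h$ and every $\alpha_h\in U^h_{ad}$, the only solution of $(\mathscr P_h(\alpha_h))$ is $\mathbf u_h^T(\alpha_h)$. Consequently,*
$$\mathscr G\setminus\overline{\mathscr G}=\{(\alpha,\mathbf u^\circ|_{\Omega(\alpha)})\mid\alpha\in U_{ad}\}.$$

(c) *Let $\alpha_d\in U_{ad}$ be nonconstant and*
$$I(\alpha,\mathbf u)=\int_{\Gamma_c}\mathscr F(|u_1|)\,ds+\|\alpha-\alpha_d\|^2.$$
*Then $\alpha_d$ is the only optimal shape and $\min(\mathbb P)=0$. In contrast, $\min(\mathbb P_h)\ge1$ for small $h$, and the discrete optimal shapes converge to a shape different from $\alpha_d$.*

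We treat the continuous and discrete problems together. Put $d=0$ in the first case and $d=d_h<1$ in the second, and write $j$ for $j_\alpha$ or $j_{\alpha_h}$. For small $h$, formulas (8) and (9) take the form

$$y=s+\omega(t),\qquad s=1-d-\langle t\rangle.\tag{16}$$

By Proposition 1(i) and Lemma 5, $\omega$ is affine, its linear part has norm at most $2\eta$ in $L^2(J)$, and

$$\|\omega(0)\|\le2\eta d,\qquad\|\omega(t)\|_\infty\le\tfrac18\quad\text{for }\|t\|_\infty\le B.$$

The proof rests on the following reduction to a scalar equation.

**Lemma 6** *Let $\mathscr F=\mathscr F_{\mathcal N}$. For each $s\ge\frac14$ the equation $t=4j\mathscr F(|s+\omega(t)|)$ has a unique solution $t_s$. The function $\Phi(s)=d+\langle t_s\rangle$ is continuous, and*

$$\tfrac12d+3\mathscr F(s)\le\Phi(s)\le2d+B\mathscr F(s).\tag{17}$$

*The solutions of the state problem are exactly the following:*

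- *the solution for $\mathscr F\equiv1$, which satisfies $\|y\|_\infty\le\frac38$;*
- *the fields given by $t=t_s$ in Lemma 5, where $s\ge\frac14$ and $\Phi(s)=1-s$.*

*The latter satisfy*

$$\tfrac12(1-s)\le\|y-1\|\le\tfrac32(1-s).\tag{18}$$

*Proof* The equation for $t_s$ is a contraction with constant $2\eta B\le\frac12$. This gives existence, uniqueness and continuity. We have

$$\|t_s-4j\mathscr F(s)\|\le B\|\omega(t_s)\|\le2\eta B\,(d+\|t_s\|).$$

It follows that $d+\|t_s\|\le2B(d+\mathscr F(s))$, and therefore

$$\|t_s-4j\mathscr F(s)\|\le B\|\omega(t_s)\|\le\tfrac12\big(d+\mathscr F(s)\big).\tag{19}$$

Taking means gives (17).

Now consider a solution and the number $s$ in (16). There are three cases.

- If $s\le-\frac14$, then $y<0$ and $t\le0$. So $s\ge1-d>0$, a contradiction.
- If $|s|<\frac14$, then $\|y\|_\infty\le\frac38$. The coefficient equals 1, and we have the solution for $\mathscr F\equiv1$.
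- If $s\ge\frac14$, then $y>0$. So $t=t_s$ and $\Phi(s)=1-s$.

Conversely, each root $s\ge\frac14$ of $\Phi(s)=1-s$ gives a solution by Lemma 5. At such a root, (17) yields $d+\mathscr F(s)\le2(1-s)$. Then (19) gives $\|y-s\|\le(1-s)/B$, which implies (18).

Finally, (16) also holds for the solution with $\mathscr F\equiv1$. The case $s\le-\frac14$ is excluded as before. The case $s\ge\frac14$ would give $t=4j$ and so $s\le-3$. Thus $\|y\|_\infty\le\frac38$, and this field also solves the problem with $\mathscr F_{\mathcal N}$. □

*Proof (Theorem 3)* Here $\mathcal N=[1,\infty)$ and $\mathscr F(s)\ge(1-s)^+$. By (17), a root of $\Phi(s)=1-s$ satisfies

$$1-s\ge\tfrac12d+3(1-s)^+.$$

This forces $d=0$ and $s=1$. In that case $t_s=0$, which gives the state $\mathbf u^\circ$. This proves (a) and the uniqueness in (b).

So for small $h$ the set $\mathscr G_h$ is the discrete graph for the constant coefficient. By Theorem 1(4), applied to that coefficient, all pairs $(\alpha,\mathbf u^T(\alpha))$ belong to $\overline{\mathscr G}$. No pair $(\alpha,\mathbf u^\circ)$ does, since the mean slip passes to the limit. This proves (b).

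For (c), note that on $\mathscr G$ the cost vanishes exactly at $(\alpha_d,\mathbf u^\circ)$. On $\mathscr G_h$ it equals
$$I_0(\alpha)=\langle j_\alpha\rangle+\|\alpha-\alpha_d\|^2\ge1.$$
The functional $I_0$ is strictly convex, so it has a unique minimizer on $U_{ad}$. By Theorem 1 for the constant coefficient, the discrete optimal shapes converge to this minimizer. It differs from $\alpha_d$, because the derivative of $I_0$ at $\alpha_d$ in the admissible direction $\alpha_0-\alpha_d$ is $-\langle(\alpha_d')^2/j_{\alpha_d}\rangle<0$. □

Additional zeros of the coefficient restore the convergence of optimal values for a tracking functional, but with no rate.

**Theorem 4** *Take the data of this section and $I(\alpha,\mathbf u)=\|u_1\circ\alpha-1\|^2$. Let $\psi(h)>0$ tend to 0 as $h\to0$. There are a set $\mathcal N$ and steps $h_n\to0$ such that, for $\mathscr F=\mathscr F_{\mathcal N}$ and every $\theta_0$-regular family of meshes,*

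$$\lim_{h\to0}\min(\mathbb P_h)=\min(\mathbb P)=0,\qquad\min(\mathbb P_{h_n})\ge\psi(h_n)\quad\forall n.$$

*Proof* Put $\sigma_1=\frac14$. Given $\sigma_n$, choose a compatible step $h_n\le1/n$, small enough for Lemma 6, with $\psi(h_n)\le\sigma_n^2/16$. Then choose
$$0<\sigma_{n+1}<\min\{\sigma_n/2,\ h_n/(4K)\}.$$
This is possible because $K$ and the threshold for $h$ do not depend on $\mathcal N$. Let $\mathcal N=[1,\infty)\cup\{1-\sigma_n\mid n\ge1\}$. The field $\mathbf u^\circ$ is a state, so $\min(\mathbb P)=0$.

Fix $n$ and let $h$ be so small that $2d_h<\sigma_n$. By (17), $\Phi(s)-(1-s)$ is negative at $s=1-\sigma_n$ and positive at $s=1$. A root in between gives a discrete state with $\|y-1\|\le\frac32\sigma_n$. Hence $\min(\mathbb P_h)\to0$.

Now let $h=h_n$, and let $s=1-\sigma\ge\frac14$ be any root. By (17),
$$\sigma\ge d_h/2>2\sigma_{n+1},\qquad\mathscr F(s)\le\sigma/3<1.$$
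The second inequality gives $\operatorname{dist}(s,\mathcal N)\le\sigma/12$. So $\sigma_i/2\le\sigma\le2\sigma_i$ for some $i$, and the first inequality forces $i\le n$. By (18), $\|y-1\|\ge\sigma_n/4$. The remaining discrete state has $\|y-1\|\ge\frac58$. Therefore $\min(\mathbb P_{h_n})\ge\sigma_n^2/16\ge\psi(h_n)$. □

## 7 Conclusion

The restriction to $\overline{\mathscr G}$ in the convergence theorem of [7] cannot be removed. Among bounded Lipschitz coefficients of friction, exactly the nondecreasing ones guarantee optimal limits for all data. Neither the freedom to vary the discrete shape nor the choice of a $\theta_0$-regular mesh prevents the failure. Theorem 3 shows that even unique solvability of all fine discrete state problems does not exclude it.

Our examples use critical loads, and we make no claim about generic ones. We have also not treated meshes graded towards the ends of the clamp, or lost states for which the non-penetration condition is active.
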